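\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\SNR}{\mathsf{snr}}
\newcommand{\ls}{\theta_{\mathrm{ls}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{One Step of EM for Clustered Mixtures of Linear Regressions:\\ An Elementary Proof}}
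\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In distributed learning, the samples stored at one client often come from a single hidden source. A basic model of this situation is the symmetric two-component mixture of linear regressions in dimension $d$, observed at $m$ nodes that each hold $n$ samples with a common hidden sign. Reisizadeh, Gatmiry and Ozdaglar proved that well-initialized Expectation-Maximization (EM) attains error $\cO(\sqrt{d/(mn)})$ in this model within $\cO(1)$ iterations. Their proof combines a contraction theorem for population EM with a uniform generalization bound. We give a short, self-contained proof that needs neither. It compares the EM update directly with least squares on the correctly signed data, and its only concentration tool is the Chernoff bound for a chi-square variable. The conclusion is also stronger: one iteration suffices, the initial point may be seven times farther away, and the error is proportional to the noise level alone.
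\end{abstract}

\section{Introduction}

Data collected across a network of clients are rarely identically distributed. The variation often has structure, however, because a hidden attribute of each client affects all of its samples in the same way. The samples of a client then provide joint evidence about that attribute, and a method for latent variable models such as Expectation-Maximization (EM) \citep{dlr77} should benefit from pooling them.

\citet{rgo23} made this precise for mixtures of linear regressions. They showed that a constant number of EM iterations is enough for clustered data, whereas the guarantee of \citet{bwy17} for independent samples calls for logarithmically many. In this paper we prove their main theorem by a direct calculation. We begin with the model.

\subsection{Clustered MLR model}

There are $m$ nodes, and node $j$ holds $n$ covariate--response pairs drawn from the \emph{clustered mixture of linear regressions} (C-MLR)
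\begin{equation}\label{eq:model}
    y_i^j=\xi^j\langle x_i^j,\theta^*\rangle+\epsilon_i^j,
    \qquad i=1,\dots,n,\quad j=1,\dots,m.
\end{equation}
The covariates $x_i^j\sim\cN(0,I_d)$, the noises $\epsilon_i^j\sim\cN(0,\sigma^2)$ and the hidden uniform signs $\xi^j\in\{\pm1\}$ are mutually independent. The noise level $\sigma>0$ is known, and the task is to estimate $\theta^*\in\R^d\setminus\{0\}$. We write $\SNR=\|\theta^*\|/\sigma$, and $\Ball(r;\theta^*)$ for the closed Euclidean ball with radius $r$ and center $\theta^*$.

The theorem of \citet{rgo23} concerns EM run on the sample. Its proof passes through the \emph{population} EM operator, the limit of the update as $m\to\infty$. That operator is shown to contract by a first-order stability estimate, and the sample operator is then compared with it by means of covering arguments, sub-exponential tail bounds and covariance concentration. This leads to the following question.

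\begin{tcolorbox}
\begin{center}
\textit{Can the constant iteration complexity of EM on clustered data be read off from the sample update itself?}
\end{center}
\end{tcolorbox}

It can. The E-step sees node $j$ only through the vector $Z^j=\sum_i x_i^jy_i^j$. With high probability, every $\xi^jZ^j$ is a large positive multiple of a point of $\Ball(\|\theta^*\|/2;\theta^*)$, and any two points of this ball have inner product at least $\|\theta^*\|^2/4$. From anywhere in the ball, the E-step therefore recovers all the signs almost exactly, and the M-step is essentially ordinary least squares.

\medskip
\noindent\textbf{Contribution.} We prove Theorem~4.1 of \citet{rgo23}, with its stated numerical constants, as Corollary~\ref{cor:rgo} of a stronger one-step guarantee, Theorem~\ref{thm:main}. The argument consists of two exact Gaussian computations, a chi-square tail bound and the triangle inequality. It uses no population operator, contraction estimate, covering net or matrix concentration inequality. Everything beyond basic linear algebra and standard properties of Gaussian vectors is proved here.

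\medskip
\noindent\textbf{Related work.} The closest work is \citet{rgo23}, which follows the population-to-sample framework of \citet{bwy17}. The observation that the E-step weights saturate uniformly over a ball is already in their Lemma~B.4, where it is proved by covering and serves as one part of the generalization bound. \citet{tck24} treat $K$ components and also allow $m$ to be exponentially large in $n$, a generality that we do not attempt. They too analyze population EM first, showing that one population step is exponentially accurate, and then bound the deviation of the sample update. For independent samples, \citet{khc21} give rates for EM in all SNR regimes.

Comparison with an estimator that knows the labels is an old idea. \citet{ds00} showed that, for well-separated Gaussian mixtures, the fractional labels of a two-round variant of EM are nearly exact, so that its error is at most that of the labeled sample means plus an exponentially small term. Our proof follows the same plan. \citet{bm15} proved an asymptotic equivalence of this kind for grouped panel data. For batches of regression data, hard classification followed by refitting is analyzed by \citet{kong20} and \citet{gcyr20}. Our two Gaussian computations are also classical. One underlies the $T^2$ distribution of \citet{hot31}, and the other regresses the covariates on the response, as in inverse regression \citep{li91}. What we add is their combination into a short analysis of EM for \eqref{eq:model}.

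\section{Preliminaries}

This section recalls the EM update and introduces the estimator with which we compare it.

\subsection{The EM algorithm}

Let $X$ be the $mn\times d$ matrix whose rows are the covariates, and put
\[
    A=X^\top X,
    \qquad
    Z^j=\sum_{i=1}^n x_i^jy_i^j .
\]
We will always have $n\ge d$, so $A$ is almost surely invertible. Given an estimate $\theta$, EM averages the complete-data log-likelihood over the posterior law of the signs under $\theta$ and returns the maximizer $M_m(\theta)\in\R^d$ of that average. Its iterates are $\theta_{t+1}=M_m(\theta_t)$ for $t\ge0$.

\begin{proposition}[Empirical EM]\label{prop:em}
In the model \eqref{eq:model},
\begin{equation}\label{eq:em}
    M_m(\theta)=A^{-1}\sum_{j=1}^m Z^j\tanh\bigg(\frac{\langle Z^j,\theta\rangle}{\sigma^2}\bigg).
\end{equation}
\end{proposition}
\begin{proof}
This is the update studied by \citet{rgo23}. It is derived in Appendix~\ref{app:em}.
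\end{proof}

\subsection{A benchmark: least squares with known signs}\label{sec:benchmark}

An oracle that knew the signs would regress $\xi^jy_i^j$ on $x_i^j$ and obtain
\begin{equation}\label{eq:ls}
    \ls=A^{-1}\sum_{j=1}^m \xi^jZ^j .
\end{equation}
The update \eqref{eq:em} is the same expression with each sign replaced by its posterior mean. Our result says that this replacement costs almost nothing.

\begin{theorem*}[Main, informal]
Suppose that $\SNR\gtrsim1$ and $n\gtrsim d+\log m$. With high probability, one EM step takes every point within distance $\|\theta^*\|/2$ of $\theta^*$ exponentially close to $\ls$, and so to within $\cO(\sigma\sqrt{d/(mn)})$ of $\theta^*$.
\end{theorem*}

\noindent\textbf{Normalization.} Since $z\tanh(\langle z,\theta\rangle/\sigma^2)$ is even in $z$, replacing $y_i^j$ by $\xi^jy_i^j$ leaves the map $M_m$ unchanged. The new data follow \eqref{eq:model} with all signs equal to $+1$ and have the same $\ls$. Their noises $\xi^j\epsilon_i^j$ are again i.i.d.\ $\cN(0,\sigma^2)$ and independent of $X$. Moreover, dividing the responses, the parameters and the noise level by $\sigma$ divides both \eqref{eq:em} and \eqref{eq:ls} by $\sigma$. In the proofs of Theorems~\ref{thm:ls}, \ref{thm:estep} and~\ref{thm:main} we therefore assume
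\begin{equation}\label{eq:normal}
    \xi^1=\dots=\xi^m=1,\qquad \sigma=1,
    \qquad\text{and write}\qquad \rho=\|\theta^*\|=\SNR .
\end{equation}

\section{Analysis of the Oracle and Empirical EM Updates}

Fix a failure probability $\delta\in(0,1)$, and let
\[
    D=d+\log(1/\delta),\qquad L=d+\log(m/\delta),
\]
so that $1\le d\le D\le L$. Our only assumption on the sample sizes is
\begin{equation}\label{eq:n}
    n\ge 64\,L\,\max\{1,\SNR^{-2}\}.
\end{equation}

\subsection{Oracle update}

We first record the accuracy of the benchmark, along with a crude bound on $A^{-1}$.

\begin{theorem}[Least squares]\label{thm:ls}
Under \eqref{eq:n}, with probability at least $1-\delta/2$,
\[
    \|\ls-\theta^*\|\le 3\sigma\sqrt{\frac{D}{mn}}
    \qquad\text{and}\qquad
    \|A^{-1}\|_{\op}\le\frac{3d}{mn}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ls}.
\end{proof}

\begin{remark}
The second bound loses a factor of $d$, because we estimate the operator norm by the trace. The loss is harmless, since this bound will only multiply an exponentially small quantity. This is why matrix concentration is unnecessary.
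\end{remark}

\subsection{Empirical EM update}

Next we compare the sums in \eqref{eq:em} and \eqref{eq:ls} term by term.

\begin{theorem}[E-step error]\label{thm:estep}
Under \eqref{eq:n}, with probability at least $1-\delta/2$, the bound
\[
    \bigg\|\,\xi^jZ^j-Z^j\tanh\bigg(\frac{\langle Z^j,\theta\rangle}{\sigma^2}\bigg)\bigg\|
    \le \frac{12\,\sigma}{\SNR}\,e^{-n\cdot\SNR^2/8}
\]
holds simultaneously for all nodes $j$ and all $\theta\in\Ball(\|\theta^*\|/2;\theta^*)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:estep}.
\end{proof}

\begin{remark}
The proof bounds two scalar random variables per node, and neither involves $\theta$. Uniformity over the ball thus needs no further probabilistic argument.
\end{remark}

\section{Main Results on One-step Convergence of EM}

Together, Theorems~\ref{thm:ls} and~\ref{thm:estep} give the following guarantee.

\begin{theorem}[Main]\label{thm:main}
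Let $\delta\in(0,1)$ and assume \eqref{eq:n}. With probability at least $1-\delta$, for every initialization $\theta_0\in\Ball(\|\theta^*\|/2;\theta^*)$ and every $t\ge1$, the EM iterates satisfy
\[
    \|\theta_t-\theta^*\|\le 4\sigma\sqrt{\frac{d+\log(1/\delta)}{mn}}.
\]
\end{theorem}

The theorem of \citet{rgo23} is phrased in terms of the accuracy
\[
    \varepsilon_\ell=\sqrt{\|\theta^*\|^2+\sigma^2}\,\sqrt{\frac{d+\log(1/\delta)}{mn}},
\]
and we recover it as follows.

\begin{corollary}[Theorem 4.1 of \citealp{rgo23}]\label{cor:rgo}
Let $\SNR\ge4$, $\delta\in(0,1)$, $r=\|\theta^*\|/14$ and $\theta_0\in\Ball(r;\theta^*)$, and let $n\ge64\log m+104(2d+\log(4/\delta))$. Take any constants $C_\kappa>0$ and $C_\varepsilon\ge1$ with $4C_\varepsilon\varepsilon_\ell\le r/2$, and set
\[
    T=1+\frac{1}{2C_\kappa n}\log\bigg(\frac{mn}{28C_\varepsilon}\cdot\frac{\|\theta^*\|^2}{\|\theta^*\|^2+\sigma^2}\cdot\frac{1}{d+\log(1/\delta)}\bigg),
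\]
rounded to an integer in either direction. With probability at least $1-\delta$, both of the following hold:
\begin{enumerate}[label=(\roman*),nosep]
    \item $\|\theta_t-\theta^*\|\le\varepsilon_\ell$ for some $t\in\{0,1,\dots,T\}$, in fact for $t=1$;
    \item $\|\theta_T-\theta^*\|\le4C_\varepsilon\varepsilon_\ell$.
\end{enumerate}
\end{corollary}

\begin{remark}
The original theorem concludes that (i) \emph{or} (ii) holds, for particular constants $C_\kappa>0$ and $C_\varepsilon\ge1$ produced by its proof. It also assumes that $mn\ge192^2(d+\log(8/\delta))$ and that the population contraction factor is at most $\min\{1/2,e^{-C_\kappa n}\}$. Corollary~\ref{cor:rgo} covers every value of the two constants and does without these extra hypotheses, so it contains the original statement.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} is non-asymptotic, so $d$, $\sigma$ and $\theta^*$ may vary with $m$ and $n$. Its event does not depend on $\theta_0$ or $t$. The same data may therefore be used to choose the initialization and to run every iteration.
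\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

Assume \eqref{eq:normal}. With probability at least $1-\delta$, the conclusions of Theorems~\ref{thm:ls} and~\ref{thm:estep} both hold. On this event, subtracting \eqref{eq:ls} from \eqref{eq:em} gives, for every $\theta\in\Ball(\rho/2;\theta^*)$,
\[
    \|M_m(\theta)-\ls\|
    \le\frac{3d}{mn}\cdot m\cdot\frac{12}{\rho}\,e^{-n\rho^2/8}
    =\frac{36}{\rho\sqrt n}\cdot\frac{d\sqrt m\;e^{-n\rho^2/8}}{\sqrt{mn}}
    \le\frac{36}{8}\cdot\frac{e^{-7L}}{\sqrt{mn}}
    \le\frac1{\sqrt{mn}}.
\]
Here we used $n\rho^2\ge64L\ge64$ and $d\sqrt m\le e^L$. By the triangle inequality and \eqref{eq:n},
\[
    \|M_m(\theta)-\theta^*\|\le4\sqrt{\frac{D}{mn}}\le4\sqrt{\frac Ln}\le\frac\rho2 .
\]
Thus $M_m$ maps the ball into itself, and the first inequality applies to $\theta_t=M_m(\theta_{t-1})$ for every $t\ge1$. \qed

\subsection{Proof of Corollary \ref{cor:rgo}}

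The hypotheses give $n\ge64L$ and $\SNR\ge1$, so \eqref{eq:n} holds. Since $4\sigma\le\|\theta^*\|$, Theorem~\ref{thm:main} shows that, with probability at least $1-\delta$, we have $\|\theta_t-\theta^*\|\le\varepsilon_\ell$ for all $t\ge1$. Both claims follow once $T\ge1$. The condition $4C_\varepsilon\varepsilon_\ell\le r/2$ says that $\|\theta^*\|\ge112\,C_\varepsilon\varepsilon_\ell$. Hence the argument of the logarithm in $T$, which equals $\|\theta^*\|^2/(28C_\varepsilon\varepsilon_\ell^2)$, is at least $448\,C_\varepsilon>1$. \qed

\section{Conclusion}

When every node has enough samples to reveal its sign, a well-initialized EM step coincides with labeled least squares up to an exponentially small error. This accounts for the constant iteration complexity found by \citet{rgo23}, and shows that the constant can be taken to be one. The argument requires all nodes to be classified correctly at once, which is the source of the term $\log m$ in \eqref{eq:n}. It would be interesting to find an equally short analysis for small batches, where some nodes are inevitably misclassified.

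\appendix

\section{Proof of Theorem \ref{thm:ls}}\label{app:ls}

Here and in Appendix~\ref{app:estep} we assume \eqref{eq:normal} and use the following Chernoff bounds.

\begin{lemma}\label{lem:chi}
Let $g\sim\cN(0,\Gamma)$ with $\Gamma\preceq I_d$, and let $V\sim\chi^2_k$. For every $s\ge0$,
\[
    \Prob\big(\|g\|^2>4(d+s)\big)\le0.45\,e^{-s},
    \qquad
    \Prob(V<k/2)\le e^{-k/11}.
\]
\end{lemma}
\begin{proof}
Since $\|\Gamma^{1/2}\|_{\op}\le1$, it suffices to treat $\Gamma=I_d$, in which case $\|g\|^2\sim\chi^2_d$. Recall that $\E e^{\lambda V}=(1-2\lambda)^{-k/2}$ for $\lambda<1/2$. Markov's inequality with $\lambda=3/8$ bounds the first probability by $2^de^{-3(d+s)/2}\le2e^{-3/2}e^{-s}\le0.45\,e^{-s}$. With $\lambda=-1/2$, it bounds the second by $2^{-k/2}e^{k/4}\le e^{-k/11}$.
\end{proof}

Let $k=mn-d+1$. By \eqref{eq:n} we have $d\le n/64$, so $k\ge\frac{63}{64}mn\ge63L$. For every fixed unit vector $v$,
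\[
    \frac1{v^\top A^{-1}v}\sim\chi^2_k .
\]
Indeed, by rotation invariance we may take $v$ to be the first coordinate vector. By the Schur complement formula, $1/(A^{-1})_{11}$ is the squared distance from the first column of $X$ to the span of the other $d-1$ columns. Given those columns, this is the squared norm of a standard Gaussian vector projected onto a $k$-dimensional subspace. Since $2/k\le9/(4mn)$, Lemma~\ref{lem:chi} yields
\begin{equation}\label{eq:quad}
    \Prob\Big(v^\top A^{-1}v>\frac{9}{4mn}\Big)\le e^{-k/11}\le e^{-5L}\le e^{-5d}\delta .
\end{equation}

Let $\epsilon\in\R^{mn}$ be the vector of noises and put $h=A^{-1/2}X^\top\epsilon$, so that $\ls-\theta^*=A^{-1/2}h$. Given $X$, the law of $h$ is $\cN(0,I_d)$. Hence $h$ is independent of $X$, and \eqref{eq:quad} applies to $v_0=h/\|h\|$ as well as to the coordinate vectors $v_1,\dots,v_d$. Together with Lemma~\ref{lem:chi} for $h$, this shows that
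\[
    \|h\|^2\le4D
    \qquad\text{and}\qquad
    v_i^\top A^{-1}v_i\le\frac9{4mn}\quad(i=0,\dots,d),
\]
except with probability at most $0.45\,\delta+(d+1)e^{-5d}\delta\le\delta/2$. When these inequalities hold,
\[
    \|\ls-\theta^*\|^2=\|h\|^2\,v_0^\top A^{-1}v_0\le\frac{9D}{mn},
    \qquad
    \|A^{-1}\|_{\op}\le\tr A^{-1}\le\frac{3d}{mn},
\]
as claimed. \qed

\section{Proof of Theorem \ref{thm:estep}}\label{app:estep}

Fix a node and drop the superscript $j$. By a union bound, it suffices to prove the claim for this node with failure probability at most $\delta/(2m)$.

Each pair $(x_i,y_i)$ is a centered Gaussian vector with $\E[x_iy_i]=\theta^*$ and $\E[y_i^2]=\tau^2$, where $\tau=\sqrt{1+\rho^2}$. The residual $\eta_i=x_i-y_i\theta^*/\tau^2$ is uncorrelated with $y_i$, and so independent of it. Its covariance is $\Gamma=I_d-\theta^*{\theta^*}^\top/\tau^2\preceq I_d$. Write $y=(y_1,\dots,y_n)$ and define
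\[
    V=\frac{\|y\|^2}{\tau^2}\sim\chi^2_n,
    \qquad
    g=\frac1{\|y\|}\sum_{i=1}^n y_i\eta_i\sim\cN(0,\Gamma),
\]
where the law of $g$ follows by conditioning on $y$. Substituting $x_i=y_i\theta^*/\tau^2+\eta_i$ into $Z=\sum_i x_iy_i$ gives
\[
    Z=Vu,\qquad\text{where}\quad u=\theta^*+\frac{\tau g}{\sqrt V}.
\]
By Lemma~\ref{lem:chi} and $n\ge64L$, we have $\|g\|^2\le4L$ and $V\ge n/2$, except with probability at most $0.45\,\delta/m+e^{-5L}\le\delta/(2m)$. The rest of the proof is deterministic on this event.

By \eqref{eq:n} and $\tau^2\le2\rho^2\max\{1,\rho^{-2}\}$,
\[
    \|u-\theta^*\|^2\le\frac{8\tau^2L}{n}\le\frac{\rho^2}4 .
\]
In particular $\|u\|\le3\rho/2$. Moreover, for every $\theta\in\Ball(\rho/2;\theta^*)$, expanding the squares gives
\[
    2\langle u,\theta\rangle
    =\|\theta^*\|^2+\|u+\theta-\theta^*\|^2-\|u-\theta^*\|^2-\|\theta-\theta^*\|^2
    \ge\frac{\rho^2}2 .
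\]
Put $a=V\rho^2\ge n\rho^2/2$, so that $\|Z\|\le3a/(2\rho)$ and $2\langle Z,\theta\rangle\ge a/2$. Using $0\le1-\tanh z\le2e^{-2z}$ and $a\le4e^{a/4}$, we conclude that
\[
    \big\|Z-Z\tanh\langle Z,\theta\rangle\big\|
    \le\frac{3a}{\rho}\,e^{-a/2}
    \le\frac{12}{\rho}\,e^{-a/4}
    \le\frac{12}{\rho}\,e^{-n\rho^2/8},
\]
which is the stated bound. \qed

\section{Proof of Proposition \ref{prop:em}}\label{app:em}

Since $\xi^2=1$, the complete-data log-likelihood of node $j$ at parameter $\theta$ and sign $\xi$ is
\[
    \frac{\xi\langle Z^j,\theta\rangle}{\sigma^2}-\frac1{2\sigma^2}\sum_{i=1}^n\langle x_i^j,\theta\rangle^2,
\]
up to terms that involve neither $\theta$ nor $\xi$. The posterior law of $\xi^j$ is therefore proportional to $\exp(\xi\langle Z^j,\theta\rangle/\sigma^2)$, and its mean is $w_j=\tanh(\langle Z^j,\theta\rangle/\sigma^2)$. The M-step maximizes $\sum_j w_j\langle Z^j,\theta'\rangle-\frac12{\theta'}^\top A\theta'$ over $\theta'\in\R^d$, and the maximizer is $A^{-1}\sum_jw_jZ^j$. \qed

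\end{document}
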